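# Discretization of Rational Approximation on an Interval without Denominator Restrictions

Claude

*Autonomous unpublished manuscript*

A discretization theorem is proved for real, unweighted, uniform rational approximation of type $(m,n)$, $m\ge n$, on $[-1,1]$, with no restriction on the denominators and no nondegeneracy assumption. If $f$ is a polynomial of degree at most $N$, then the minimax errors on the interval and on $O(N/\varepsilon^4)$ Chebyshev points agree within a factor $1+\varepsilon$, for all these types at once. Moreover, an approximation of type $(m,n)$ whose error on these points is below the best error of type $(m-1,n-1)$ by more than this factor has no pole on the interval, and its error there is larger by at most the same factor. The theorem also covers rational $f$, with a mesh determined by the poles of $f$, and continuous $f$, with an additive term. Examples show that the order $N$ is optimal and that $O(n)$ points suffice to determine the error of type $(n,n)$ for $|t|$ to a fixed relative accuracy.

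## 1. Introduction

Uniform rational approximations on an interval are usually computed on a finite subset. This is so for the differential-correction algorithm [4], for its adaptive version due to Kaufman, McCormick, and Taylor [13], and for the AAA algorithm [14]. The computed function may have poles between the points, and its error on the subset may be smaller than any error attainable on the interval. One would like to know in advance how many points are needed, where to put them, and when the result can be trusted.

For polynomials the answer is classical: the norm of a polynomial of degree $N$ is nearly attained on $O(N)$ Chebyshev points (Ehlich and Zeller [12]). No finite set has this property for rational functions with free poles. The discretization theorem in [13, Theorem 4], which applies to much more general families than ours, avoids the difficulty by imposing a lower bound $Q\ge\eta$ on the normalized denominator. Its constants depend on $\eta$ and on the family. The authors observe that the bound is seldom active in practice, although their proofs require it.

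Without such a bound, Dunham [8] studied convergence as the subsets fill out the domain, and Dunham and Williams [10] obtained quadratic rates under regularity conditions. In degenerate cases best approximations may fail to exist on arbitrarily dense subsets [9]. These results concern a fixed function and a fixed type. More recently, Zhang [17] showed that a best approximation satisfying Ruttan's optimality condition also solves a discrete problem on suitably chosen points. Driscoll, Nakatsukasa, and Trefethen [7] choose points adaptively and reject iterates with poles on the interval. Beckermann, Labahn, and Matos [5] exclude nearby pole-zero pairs by means of indicators computed from the rational function. We know of no earlier bound on the number of points that is uniform in the type and in the poles of the approximation.

We prove such a bound for real approximation of type $(m,n)$, $m\ge n$. Suppose for the moment that $f$ is a polynomial of degree at most $N$, with $m-n\le N$, and that $r$ has error at most $\Delta$ on $CN/\varepsilon^4$ Chebyshev points. Theorem 6 gives an integer $\nu\ge0$ with two properties. The error of $r$ is at most $(1+\varepsilon)\Delta$ outside at most $4\nu$ short intervals, and some function of type $(m-\nu,n-\nu)$ has error at most $(1+\varepsilon)\Delta$ on all of $[-1,1]$. Thus poles and spikes between the points occur only when the degree could be lowered at almost no cost. The same holds for rational $f$ on a mesh adapted to its poles, which includes the clustered meshes used near singularities.

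The proof compares two counts. The Loewner form of $r$ has rank bounded by its degree, as is well known [2]. From the alternation theorem we construct subspaces on which this form is definite, in the spirit of the Hankel lower bounds of Adamyan, Arov, and Krein [1]. We then show that each spike of the error adds more dimensions to these subspaces than it costs to avoid it. The technical tools are pseudoanalytic extension [11] and trace-norm estimates of the kind used for Hankel operators [16].

## 2. Notation and Description of the Meshes

Let $\mathscr R_{m,n}$ be the set of real rational functions $r=P/Q$, in lowest terms, with $\deg P\le m$ and $\deg Q\le n$. For $Y\subseteq[-1,1]$ put $\|u\|_Y=\sup_Y|u|$, the value being $\infty$ if $u$ has a pole in $Y$, and define
$$E_{m,n}(f;Y)=\inf\{\|f-r\|_Y: r\in\mathscr R_{m,n}\}.$$
We omit $Y$ when $Y=[-1,1]$. Denominators may change sign between the points of $Y$. The infimum over those $r$ with $Q>0$ on $Y$, which is the one computed by differential correction, lies between $E_{m,n}(f;Y)$ and $E_{m,n}(f)$.

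Through $t=\cos x$ we regard functions on $[-1,1]$ as even functions on $\mathbb T=\mathbb R/2\pi\mathbb Z$. Derivatives of such functions are taken with respect to $x$, and $|x-y|$ is the distance in $\mathbb T$. Integrals and the norms $\|\cdot\|_1$, $\|\cdot\|_2$ refer to normalized Lebesgue measure $\lambda$. Periodic functions of $z$ in the upper half-plane are identified with functions of $\zeta=e^{iz}$ in the unit disc. We write $S_+$ for the orthogonal projection of $L^2$ onto the Hardy space $H^2$, and $S_-=I-S_+$.

Fix a list $Z$ of $N\ge1$ points of $(\mathbb C\cup\{\infty\})\setminus[-1,1]$, symmetric under conjugation, with repetitions allowed. Let $\mathscr F$ be the linear space of real rational functions whose poles, counted with multiplicity, belong to $Z$. Write the points of $Z$ as $(b_k+b_k^{-1})/2$ with $|b_k|<1$, and set
$$B(z)=\prod_{k=1}^N\frac{e^{iz}-b_k}{1-\bar b_ke^{iz}},\qquad 
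\ell(x)=\min\bigl(1,\operatorname{dist}(x,\{z:|B(z)|\le 1/e\})\bigr).$$
The function $\ell$ is positive, even, and Lipschitz with constant 1. Such distances to level sets are the usual local scale in Bernstein inequalities for model spaces [3].

We call $Y\subseteq[-1,1]$ a *$\theta$-mesh* if for every $x$ there is a $y$ with
$$\cos y\in Y,\qquad |x-y|\le\theta\,\ell(x).$$
If all points of $Z$ are $\infty$, then $\mathscr F$ consists of the polynomials of degree at most $N$ and $\ell=1/N$. In this case the points $\cos(k\pi/M)$, $0\le k\le M$, form a $\theta$-mesh when $M\ge\pi N/(2\theta)$.

In general, for $\theta\le1$, steps of length $\theta\ell(x)/2$ produce a $\theta$-mesh with at most
$$\frac C\theta\int_0^\pi\frac{dx}{\ell(x)}\le\frac{C'}{\theta}\Bigl(N+\int_0^\pi\max_k\frac{1}{|e^{ix}-b_k|}\,dx\Bigr)\tag{1}$$
points. To verify the inequality, let $\operatorname{Im}z\ge0$ and $|z-x|\le\frac12\min_k|e^{ix}-b_k|$. Then
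$$1-|B(z)|^2\le\sum_k\frac{(1-|e^{iz}|^2)(1-|b_k|^2)}{|1-\bar b_ke^{iz}|^2}\le8|z-x|\,|B'(x)|.$$
Hence $1/\ell(x)\le C(1+|B'(x)|+\max_k|e^{ix}-b_k|^{-1})$, and $\int|B'|\,d\lambda=N$.

Throughout, $C$ denotes an absolute constant whose value may change, and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a sufficiently small absolute constant.

Let $\Gamma=\bar BS_+B-BS_+\bar B$. This is the orthogonal projection onto
$$\mathscr K=\bar BH^2\ominus BH^2=\Bigl\{U(\zeta)\Big/\prod_k(\zeta-b_k)(1-\bar b_k\zeta):\deg U<2N\Bigr\},$$
and it commutes with $S_\pm$. The kernels of $\Gamma$ and $\Gamma S_+$ are
$$\frac{\overline{B(x)}B(y)-B(x)\overline{B(y)}}{1-e^{i(x-y)}},\qquad\frac{1-B(x)\overline{B(y)}}{1-e^{i(x-y)}}.$$
We use the first kernel to define $\Gamma\xi$ for measures $\xi$ as well. By reflection, $|B|\le e$ on the disc $|z-x|<\ell(x)$, so $|B'(x)|\le e/\ell(x)$. Consequently
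$$\text{the kernels of }\Gamma\text{ and }\Gamma S_\pm\text{ are bounded by }\frac{C}{\ell(x)+|x-y|}.\tag{2}$$

Finally, for a real function $u$ that is smooth near the support of a complex measure $\xi$, define the Hermitian *Loewner form*
$$L_u(\xi)=\iint k_u(x,y)\,d\xi(y)\,\overline{d\xi(x)},\qquad k_u(x,y)=\frac{u(x)-u(y)}{2i(1-e^{i(x-y)})},$$
where $k_u(x,x)=u'(x)/2$.

## 3. Discretization and Related Results

The main result is Theorem 6. Five lemmas precede it. In them $J\ge1$ is an integer which will count the spikes of the error.

**Lemma 1.** *Let $T$ be an operator of finite rank between Hilbert spaces. Suppose that its trace norm is at most $\alpha J$, or that its squared Hilbert–Schmidt norm is at most $\alpha^2J$. Then $\|Tv\|\le100\alpha\|v\|$ on a subspace of codimension at most $J/100$.*

*Proof.* At most $J/100$ singular values exceed $100\alpha$. ∎

We call the imposition of at most $J/100$ linear conditions a *reduction*. Lemma 1 applies in particular to the operator of a Hermitian form. To estimate Hilbert–Schmidt norms we use the fact that a pointwise bound $|Tv(x)|\le A(x)\|v\|$ implies $\|T\|_{HS}^2\le\int A^2\,d\lambda$, and the analogous fact for sums.

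**Lemma 2.** (a) *If $r\in\mathscr R_{n,n}$, then $L_r$ has rank at most $2n$ on the measures supported away from the poles of $r$.*

(b) *If $f\in\mathscr F$, then $L_f(\xi)$ depends only on $\Gamma\xi$.*

(c) *If $a\in L^2$ vanishes outside a closed set $D$, and $u$ is real and smooth near $D$, then*
$$L_u(a\,d\lambda)=\operatorname{Im}\int_Du\,S_+a\,\overline{S_-a}\,d\lambda.$$

*Proof.* Write $r=U(\zeta)/V(\zeta)$ with $\deg U,\deg V\le2n$. The expression
$$\frac{U(\zeta)V(\zeta')-U(\zeta')V(\zeta)}{\zeta-\zeta'}$$
is a polynomial of degree less than $2n$ in each variable, which gives (a).

For $f$ we can take $V=\prod(\zeta-b_k)(1-\bar b_k\zeta)$ and $\deg U\le2N$. Then $k_f(\cdot,y)\in\mathscr K$ for all $y$. Since the kernel is Hermitian, (b) follows.

For (c), replace $e^{i(x-y)}$ by $\rho e^{i(x-y)}$ in $k_u$ and let $\rho\uparrow1$. Dominated convergence gives $L_u(a\,d\lambda)=\operatorname{Im}\int_Du\,(S_+a)\,\bar a\,d\lambda$, and $u|S_+a|^2$ is real. ∎

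**Lemma 3.** *Let $f$ be real and continuous on $[-1,1]$, and let $0<E<E_{k,k}(f)$. There are a complex Hilbert space $W$ of dimension $k+1$ and, for $p\in W$, functions $F_p$, $G_p$ analytic on $|\zeta|\le1$, with the following properties. The function $F_p$ is linear in $p$, while $G_p$ is conjugate-linear in $p$ and vanishes at $\zeta=0$. The function $\mu_p=\operatorname{Im}(F_pG_p)$ on $\mathbb T$ satisfies*
$$\|\mu_p\|_1\le\|p\|^2,\qquad\int f\mu_p\,d\lambda\ge E\|p\|^2.\tag{3}$$
*For $h>0$ and for every arc $I$,*
$$|F_p(x+ih)|+e^{h}|G_p(x+ih)|\le C(1-e^{-h})^{-1/2}\|p\|,\tag{4}$$
$$\int_I\sup_{h\ge0}\,(|F_p|+|G_p|)(x+ih)\,d\lambda(x)\le C|I|^{1/2}\|p\|.\tag{5}$$

*Proof.* Let $r_*$ be the best approximation from $\mathscr R_{k,k}$, and let $k_*$ be its degree, which is zero for a constant. Put $L=k+k_*+1$. By the alternation theorem [6, Chapter 5], $f-r_*$ takes the values $\pm E_{k,k}(f)$ alternately at angles $0\le\alpha_0<\dots<\alpha_L\le\pi$. Adjoining $-\alpha_1,\dots,-\alpha_{L-1}$, we obtain $2L$ points $\zeta_j=e^{iy_j}$ at which the signs alternate around the circle.

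Let $\omega$ be a unimodular multiple of $\prod(\zeta-\zeta_j)$ such that $\omega_0(x)=e^{-iLx}\omega(e^{ix})$ is real. As a function of $\zeta$, $r_*$ has $k_*$ poles in the open disc. Let $W$ consist of the polynomials $p$ of degree less than $L$ that vanish at these poles, with multiplicity. Then $\dim W=k+1$. Define
$$m_j=-\frac{|p(\zeta_j)|^2}{2\omega_0'(y_j)},\qquad\|p\|^2=\sum_j|m_j|.$$
The signs of $\omega_0'(y_j)$ alternate. After replacing $\omega$ by $-\omega$ if necessary, we therefore have
$$\sum_jm_j(f-r_*)(y_j)=E_{k,k}(f)\|p\|^2.\tag{6}$$

Put $p^\#(\zeta)=\zeta^{L-1}\overline{p(1/\bar\zeta)}$ and $\Phi=\zeta pp^\#/\omega$. This rational function equals $|p|^2/\omega_0$ on the circle, is analytic in the disc, and vanishes at $0$. It follows that
$$\Phi(\zeta)=i\sum_jm_j\frac{\zeta_j+\zeta}{\zeta_j-\zeta},\qquad\sum_jm_j=0.$$
Indeed, the two sides of the first identity are real on the circle and have the same principal parts there. By reflection their difference is a real constant, and evaluation at $0$ gives both identities. The same argument applies to $r_*\Phi$, because $p$ cancels the poles of $r_*$ in the disc. It gives $\sum m_jr_*(y_j)=0$. Thus $r_*$ may be omitted from (6).

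Choose a branch of $\sqrt\omega$ in the disc, and let $F_p$ and $G_p$ be the functions $p/\sqrt\omega$ and $\zeta p^\#/\sqrt\omega$ evaluated at $\rho\zeta$, where $\rho<1$. Then $\mu_p$ is the Poisson integral of $\sum m_j\delta_{y_j}$ at radius $\rho$. Since $W$ is finite-dimensional, (3) holds for $\rho$ close to 1.

The functions $p^2/\omega$ and $(p^\#)^2/\omega$ have the form $\sum c_j/(1-\bar\zeta_j\zeta)$ with $\sum|c_j|=2\|p\|^2$. This gives (4).

For (5) we recall the usual proof of Kolmogorov's weak-type inequality. Splitting the coefficients into four parts, it suffices to consider such a sum $U$ with all $c_j\ge0$. Then $\operatorname{Re}U\ge0$. For $A>0$, the nonnegative harmonic function $\operatorname{Re}\,2U/(U+A)$ is at least 1 where $|U|\ge A$, and is at most $2U(0)/A$ at the origin. By the Hardy–Littlewood maximal theorem, the radial maximal function of $U$ exceeds $A$ on a set of measure at most $CU(0)/A$. Hence the integrand in (5) exceeds $A$ on a set of measure at most $C\|p\|^2/A^2$. Integrating $\min(|I|,C\|p\|^2/A^2)$ over $A>0$ gives (5). ∎

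The next lemma makes the test functions bounded near $J$ given points without changing their projections on $\mathscr K$.

**Lemma 4.** *Let $W$ be as in Lemma 3. Let $x_1,\dots,x_J\in\mathbb T$, put $\ell_j=\ell(x_j)$, and let $\varphi$ be real and measurable with $|\varphi|\le1$. There are continuous functions $u_\pm$ and $R_\pm$, linear in $p\in W$, such that the following statements hold with $a_\pm=u_\pm+R_\pm$.*

(a) *$a_+-F_p\in BH^2$ and $\bar a_--G_p\in\zeta BH^2$.*

(b) *$|u_\pm(x)|\le C(\varepsilon\ell_j)^{-1/2}\|p\|$ for $|x-x_j|\le\ell_j/50$. Also, for all $x$ and all $h>0$,*
$$\int\frac{|u_\pm(y)|}{h+|x-y|}\,d\lambda(y)\le Ch^{-1/2}\|p\|.\tag{7}$$

(c) *After three reductions,*
$$\|R_\pm\|_2\le C\varepsilon\|p\|,\qquad\Bigl|\operatorname{Im}\int\varphi\,a_+\bar a_-\,d\lambda\Bigr|\le(1+C\varepsilon)\|p\|^2.$$

*Proof.* Choose a maximal set $\mathscr J$ of indices for which the arcs $|x-x_j|<\ell_j/100$ are disjoint. Since $\ell$ is 1-Lipschitz, the arcs $|x-x_j|\le\ell_j/4$, $j\in\mathscr J$, have bounded overlap. Fix a smooth even function $\beta$, with $0\le\beta\le1$, equal to 1 on $[-1/10,1/10]$ and to 0 outside $(-1/4,1/4)$. Define, periodically,
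$$d(x)=\varepsilon\sum_{j\in\mathscr J}\ell_j\,\beta\bigl((x-x_j)/\ell_j\bigr).$$
Then
$$0\le d\le C\varepsilon\ell,\quad|d'|\le C\varepsilon,\quad|d''|\le C\varepsilon/\ell,\quad\int_{\{d>0\}}\frac{d\lambda}{\ell}\le CJ.\tag{8}$$
By maximality, each $x_j$ is within $2\ell_{j'}/99$ of some $x_{j'}$ with $j'\in\mathscr J$. Hence $d(x)\ge\varepsilon\ell_j/2$ for $|x-x_j|\le\ell_j/50$. Set
$$u_+(x)=F_p(x+id(x)),\qquad u_-(x)=\overline{G_p(x+id(x))}.$$
The first part of (b) follows from (4), and (7) follows from (5) by summing over dyadic arcs about $x$.

*Step 1: Construction of $R_\pm$.* Put
$$\tilde\beta(x+ih)=\bigl(\beta(x)+ih\beta'(x)-\tfrac12h^2\beta''(x)\bigr)\beta(h),$$
so that $|\bar\partial\tilde\beta|\le Ch^2$, and let
$$\Psi(z)=z+i\varepsilon\sum_{j\in\mathscr J}\ell_j\,\tilde\beta\bigl((z-x_j)/\ell_j\bigr),$$
with the sum extended periodically. Then $\Psi(x)=x+id(x)$ on the real axis. Also $\Psi(z)=z$ outside the boxes
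$$D_j=\{x+ih:|x-x_j|\le\ell_j/4,\ 0\le h\le\ell_j/4\},\qquad j\in\mathscr J.$$
On these boxes $h/2\le\operatorname{Im}\Psi\le1$, and the function $\Theta=\zeta B$ satisfies $|\Theta|\ge e^{-2}$. By (4) and Cauchy's estimate, $q_p=\bar\partial(F_p\circ\Psi)/\Theta$ satisfies
$$|q_p(x+ih)|\le C\varepsilon h^{1/2}\|p\|\sum_{j\in\mathscr J}\ell_j^{-2}\,1_{D_j}(x+ih).\tag{9}$$
With $dA$ denoting area measure on one period, define
$$R_+(z_0)=-\frac{\Theta(z_0)}{2\pi}\iint q_p(z)\cot\frac{z_0-z}{2}\,dA(z).\tag{10}$$
Then $\bar\partial R_+=-\Theta q_p$. Thus $F_p\circ\Psi+R_+$ is analytic, periodic, and continuous up to the real axis, and its difference from $F_p$ is $\Theta$ times a bounded function. This proves (a) for $a_+$. The same construction applied to $G_p$ defines $\bar R_-$.

Formula (10) expresses $p\mapsto R_+$ as an integral of operators of rank one. For $z$ at height $h\le1$, the function $\cot((x-z)/2)$ has $L^2$ norm at most $Ch^{-1/2}$. By (7), the integral of its modulus against $|u_\pm|$ is at most $Ch^{-1/2}\|p\|$. Therefore, by (9), the operators $p\mapsto R_\pm\in L^2$ and the Hermitian form
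$$\operatorname{Im}\int\varphi\,(R_+\bar u_-+u_+\bar R_-)\,d\lambda\tag{11}$$
all have trace norm at most $C\varepsilon J$.

*Step 2: The near part of the main term.* Let $H(z)=i\cot(z/2)$, so that $K_h(x)=\operatorname{Re}H(x+ih)$ is the Poisson kernel. Then
$$\operatorname{Im}(u_+\bar u_-)(x)=(K_{d(x)}*\mu_p)(x),$$
where $K_0$ is the unit point mass. Split $K_{d(x)}(x-y)$ into a near part, obtained by multiplying by $\beta((x-y)/\ell(x))$, and a far part $V_x(y)$. The near part vanishes unless $x$ lies in the arc $I_y=\{|x-y|\le\ell(y)/2\}$.

Let $\psi(x)=x+i(d(x)+d_0)$, where $0<d_0\le\varepsilon\min\ell$. As $x$ traverses $I_y$, the argument of $\sin((\psi(x)-y)/2)$ changes by $-\pi+O(\varepsilon)$, and the ratio of its final and initial moduli is $1+O(\varepsilon)$. Hence
$$\int_{I_y}\psi'(x)H(\psi(x)-y)\,d\lambda(x)=1+O(\varepsilon).$$
By (8), $|\psi'(x)-\psi'(y)|\le C\varepsilon|x-y|/\ell(y)$ on $I_y$, while $|H(\psi(x)-y)|\le C/|x-y|$. We may therefore replace $\psi'(x)$ by $\psi'(y)=1+O(\varepsilon)$ with an error $O(\varepsilon)$. This gives
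$$\int_{I_y}K_{d(x)+d_0}(x-y)\,d\lambda(x)\le1+C\varepsilon.$$
Apply Fubini's theorem and let $d_0\downarrow0$, using the continuity of $\mu_p$. By (3), the near part contributes at most $(1+C\varepsilon)\|p\|^2$ in modulus to $\operatorname{Im}\int\varphi u_+\bar u_-\,d\lambda$.

*Step 3: The far part.* We have $V_x=0$ if $d(x)=0$. Otherwise the bounds $|K_h^{(k)}(y)|\le Ch/|y|^{k+2}$, $k=0,1,2$, give
$$\|V_x\|_1\le C\varepsilon,\qquad\|V_x''\|_1\le C\varepsilon/\ell(x)^2.$$
Since $\|K_h''\|_1\le C/h^2$, it follows that $\|K_h*V_x''\|_1\le C\varepsilon\min(\ell(x)^{-2},h^{-2})$. The function $\mu_p$ has mean zero, so comparison of Fourier coefficients yields
$$\int V_x\mu_p\,d\lambda=-4\int_0^\infty h\int(K_h*V_x'')(y)\operatorname{Im}(F_pG_p)(y+ih)\,d\lambda(y)\,dh.$$
By (4), the form $p\mapsto\operatorname{Im}(F_pG_p)(y+ih)$ has trace norm at most $C/h$. The displayed form therefore has trace norm at most $C\varepsilon/\ell(x)$. Multiplying by $\varphi(x)$ and integrating, we see from (8) that the far part contributes a form of trace norm at most $C\varepsilon J$.

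Apply Lemma 1 to $R_+$, to $R_-$, and to the sum of this last form and (11). The only remaining term is $\operatorname{Im}\int\varphi R_+\bar R_-\,d\lambda$, which is then $O(\varepsilon^2\|p\|^2)$. This proves (c). ∎

**Lemma 5.** *There is an absolute constant $C_0\ge3$ with the following property. Let $f\in\mathscr F$, $r\in\mathscr R_{n,n}$, $g=f-r$, $\Delta>0$, and $\sigma=\varepsilon^{5/2}$. Let $x_1,\dots,x_J$ be points for which the arcs $|x-x_j|<\sigma\ell_j$ are disjoint, where $\ell_j=\ell(x_j)$. Let $\Omega$ be the union of the arcs $I_j=\{|x-x_j|<5\sigma\ell_j\}$. Suppose that*
$$|g|\le(1+3\varepsilon)\Delta\ \text{ off }\Omega,\qquad|g(x_j)|\le3\Delta,\qquad|g'(x_j)|\ge\frac{\Delta}{2\varepsilon^3\ell_j}.\tag{12}$$
*Then $J\le4n$, and every $k\ge0$ with $E_{k,k}(f)>(1+C_0\varepsilon)\Delta$ satisfies*
$$k+1+J/4\le n.$$

*Proof.* For the second assertion, take $W$ from Lemma 3 with $E>(1+C_0\varepsilon)\Delta$. For the first, take $W=\{0\}$, so that all terms involving $p$ below vanish. In both cases it suffices to prove
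$$2n\ge2\dim W+J/2.\tag{13}$$

Fix a sign $s=\pm1$, and let $J_s$ be the number of indices with $sg'(x_j)<0$. We shall find a subspace of $W\oplus\mathbb C^{J_s}$, of codimension at most $J/4$, and a linear map $(p,c)\mapsto\xi$ on it for which $sL_r(\xi)$ is positive definite. The positive and negative indices of $L_r$ sum to at most $2n$ by Lemma 2(a), and $J_1+J_{-1}=J$. So this will prove (13).

*Step 1: The measure.* Let $\chi$ be the indicator function of $\Omega$, and let $\tilde g$ equal $g$ off $\Omega$ and 0 on $\Omega$. Apply Lemma 4 with $\varphi=\tilde g/((1+3\varepsilon)\Delta)$, and make its three reductions. Put
$$u=u_++su_-,\qquad R=R_++sR_-,\qquad a=u+R,\qquad\tau=\sum_{sg'(x_j)<0}c_j\ell_j^{1/2}\delta_{x_j}.$$

By (2), the positive operator $T=\chi\Gamma\chi$ on $L^2(\Omega)$ has trace at most $C\sigma J$. It therefore has at most $J/100$ eigenvalues greater than $1/2$. By one reduction we may assume that $\chi(a-\Gamma\tau)$ is orthogonal to their eigenvectors. There is then a function $w\in L^2(\Omega)$, linear in $(p,c)$, with
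$$(I-T)w=-\chi(a-\Gamma\tau),\qquad\|w\|_2\le2\|\chi(a-\Gamma\tau)\|_2.$$
Define
$$v=(I-\Gamma)w-\Gamma\tau,\qquad\xi=(a+v)\,d\lambda+\tau.$$
Then $a+v=0$ on $\Omega$, so the support of $\xi$ contains no pole of $r$. Moreover $\Gamma\xi=\Gamma a=\Gamma(F_p+s\bar G_p)$, by Lemma 4(a). Lemma 2(b),(c) and (3) give
$$sL_f(\xi)=\int f\mu_p\,d\lambda\ge E\|p\|^2.\tag{14}$$

By Lemma 4(b) and (2), the maps $p\mapsto\chi u$ and $c\mapsto\Gamma\tau$ have squared Hilbert–Schmidt norms at most $C\varepsilon^{3/2}J$ and $CJ$, respectively. After two reductions,
$$\|w\|_2+\|v\|_2+\|R_+\|_2+\|R_-\|_2\le C\kappa,\qquad\kappa:=\varepsilon^{3/4}\|p\|+\|c\|.\tag{15}$$

It remains to estimate the three parts of $L_g(\xi)$. If $x\in I_j$ is at distance $\delta_j(x)$ from the endpoints of $I_j$, then
$$\int_{\mathbb T\setminus\Omega}\frac{|u_\pm(y)|}{|x-y|}\,d\lambda(y)\le C(\varepsilon\ell_j)^{-1/2}\log\frac{\ell_j}{\delta_j(x)}\;\|p\|.\tag{16}$$
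To see this, use the pointwise bound of Lemma 4(b) for $|x-y|\le\ell_j/100$, and (7) for the remaining $y$.

*Step 2: The absolutely continuous part.* Since $S_+a=a_+$ and $S_-a=sa_-$, Lemma 2(c) gives
$$L_g((a+v)\,d\lambda)=\operatorname{Im}\int\tilde g\,(a_++S_+v)\,\overline{(sa_-+S_-v)}\,d\lambda.$$
By Lemma 4(c) and (15), its modulus is at most
$$(1+C\varepsilon)\Delta\|p\|^2+C\Delta\kappa^2+\sum_\pm|\langle v,S_\pm(\tilde gu_\mp)\rangle|.$$
Write $U=S_\pm(\tilde gu_\mp)$ for either choice of sign. Then
$$\langle v,U\rangle=\langle w,\chi(I-\Gamma)U\rangle-\sum_jc_j\ell_j^{1/2}\,\overline{\Gamma U(x_j)}.$$
By (2) and (7), $|\Gamma U(x)|\le C\Delta\ell(x)^{-1/2}\|p\|$. Thus $p\mapsto(\ell_j^{1/2}\Gamma U(x_j))_j$ has squared Hilbert–Schmidt norm at most $C\Delta^2J$.

On $\Omega$, the function $U$ is, up to sign, the Cauchy integral of $\tilde gu_\mp$ over $\mathbb T\setminus\Omega$. By (16), the map $p\mapsto\chi(I-\Gamma)U$ has squared Hilbert–Schmidt norm at most
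$$C\Delta^2\,\frac\sigma\varepsilon\,\log^2(1/\sigma)\,J\le C\Delta^2\varepsilon J.$$
After four reductions, two for each sign, we obtain
$$|L_g((a+v)\,d\lambda)|\le(1+C\varepsilon)\Delta\|p\|^2+C\Delta\bigl(\kappa^2+\varepsilon^{1/2}\kappa\|p\|+\|p\|\|c\|\bigr).\tag{17}$$

*Step 3: The mixed part.* This equals $2\operatorname{Re}\langle A(u+R+v),c\rangle$, where
$$(A\phi)_j=\ell_j^{1/2}\int_{\mathbb T\setminus\Omega}k_g(x_j,y)\,\phi(y)\,d\lambda(y).$$
In this integral $|k_g(x_j,y)|\le C\Delta/|x_j-y|$ and $|x_j-y|\ge5\sigma\ell_j$. Hence $A$, acting on $L^2$, has squared Hilbert–Schmidt norm at most $C\Delta^2J/\sigma$. By (16), that of $p\mapsto Au$ is at most $C\Delta^2\varepsilon^{-1}\log^2(1/\varepsilon)J$. Linear conditions on $R+v$ are linear conditions on $(p,c)$. So after two reductions the modulus of the mixed part is at most
$$C\Delta\|c\|\bigl(\varepsilon^{-1/2}\log(1/\varepsilon)\|p\|+\sigma^{-1/2}\kappa\bigr).\tag{18}$$

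*Step 4: The atomic part.* The disjointness of the arcs of radius $\sigma\ell_j$ gives
$$\sum_{j'\ne j}\frac{\sigma\ell_{j'}}{|x_j-x_{j'}|^2}\le C\int_{|y-x_j|\ge\sigma\ell_j}\frac{d\lambda(y)}{|y-x_j|^2}\le\frac{C}{\sigma\ell_j}.$$
The off-diagonal part of the matrix of $c\mapsto L_g(\tau)$ therefore has squared Hilbert–Schmidt norm at most $C\Delta^2J/\sigma^2$. The diagonal entries are $\ell_jg'(x_j)/2$. By (12), after one reduction,
$$-sL_g(\tau)\ge\Delta\bigl(\tfrac14\varepsilon^{-3}-C\sigma^{-1}\bigr)\|c\|^2.\tag{19}$$

*Step 5: Conclusion.* We have $\sigma^{-1/2}\varepsilon^{3/4}=\varepsilon^{-1/2}$ and
$$\varepsilon^{-1/2}\log(1/\varepsilon)\|p\|\|c\|\le\varepsilon\|p\|^2+C\sigma^{-1}\|c\|^2.$$
Thus (18) and the last term of (17) are at most $C\Delta(\varepsilon\|p\|^2+\sigma^{-1}\|c\|^2)$. Since $L_r=L_f-L_g$, inequalities (14) and (17)–(19) give
$$sL_r(\xi)\ge\bigl(E-(1+C_1\varepsilon)\Delta\bigr)\|p\|^2+\Delta\bigl(\tfrac14\varepsilon^{-3}-C_1\varepsilon^{-5/2}\bigr)\|c\|^2$$
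with an absolute constant $C_1$. This is positive definite if $C_0=\max(3,C_1)$ and $\varepsilon_0$ is small. We have made thirteen reductions, so the codimension is at most $13J/100<J/4$. ∎

For the rest of the paper, put $\gamma=1+C_0\varepsilon$.

**Theorem 6.** *Let $0<\varepsilon\le\varepsilon_0$ and $m\ge n\ge0$. Suppose that $\infty$ occurs at least $m-n$ times in $Z$, and that $Y$ is an $\varepsilon^4$-mesh. Let $f\in\mathscr F$ and $r\in\mathscr R_{m,n}$ satisfy $\|f-r\|_Y\le\Delta$, where $\Delta>0$. Then there is an integer $\nu$, $0\le\nu\le n$, such that*

(i) *$E_{m-\nu,n-\nu}(f)\le\gamma\Delta$;*

(ii) *outside at most $4\nu$ arcs of the form $|x-x_j|<5\varepsilon^{5/2}\ell(x_j)$, the error $g(x)=(f-r)(\cos x)$ satisfies*
$$|g(x)|\le\gamma\Delta,\qquad|g'(x)|\le\frac{\Delta}{\varepsilon^3\ell(x)}.$$

*Proof.* Let
$$\Sigma=\{x:|g(x)|\le2\Delta,\ |g'(x)|\ge\Delta/(\varepsilon^3\ell(x))\}.$$
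Choose a maximal family $x_1,\dots,x_J\in\Sigma$ for which the arcs $|x-x_j|<\sigma\ell_j$ are disjoint. It is finite, and possibly empty. Define $\Omega$ as in Lemma 5. By maximality, every point of $\Sigma$ is within $3\sigma\ell_j$ of some $x_j$.

Let $x\notin\Omega$. Since $\ell$ is 1-Lipschitz and $\varepsilon^4\le\sigma$, the closed arc of radius $\varepsilon^4\ell(x)$ about $x$ misses $\Sigma$. It contains a point $y$ with $|g(y)|\le\Delta$. On the way from $y$ to $x$ we have $|g'|\le2\Delta/(\varepsilon^3\ell(x))$ for as long as $|g|\le2\Delta$. Hence $|g|$ never exceeds $(1+2\varepsilon)\Delta$ on the way, and no pole is met. As $x\notin\Sigma$, both inequalities in (ii) hold at $x$.

If $J=0$, take $\nu=0$. Otherwise take $\nu=\lceil J/4\rceil$, so that (ii) holds. To prove (i), write $r=P/Q$ and consider
$$r_\alpha(t)=\frac{P(t)}{Q(t)(1+\alpha t)^{n-\deg Q}}.$$
As $\alpha\to0$, these functions and their derivatives converge uniformly to those of $r$ on the compact set $(\mathbb T\setminus\Omega)\cup\{x_1,\dots,x_J\}$. So $f-r_\alpha$ satisfies (12) for some small $\alpha>0$.

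Division gives $r_\alpha=P_0+r_0$, with $P_0$ a polynomial of degree at most $m-n$ and $r_0\in\mathscr R_{n,n}$. Since $f-P_0\in\mathscr F$, Lemma 5 applies to $f-P_0$ and $r_0$. It shows first that $\nu\le n$. Next, $k=n-\nu$ satisfies $k+1+J/4>n$. Therefore
$$E_{m-\nu,n-\nu}(f)\le E_{k,k}(f-P_0)\le\gamma\Delta.\qquad∎$$

**Theorem 7.** *Let $\varepsilon$, $m$, $n$, $Z$, and $Y$ be as in Theorem 6. Let $f$ be real and continuous on $[-1,1]$, and let $\delta$ be its uniform distance from $\mathscr F$. Then*

(i) *$E_{m,n}(f;Y)\le E_{m,n}(f)\le\gamma E_{m,n}(f;Y)+(1+\gamma)\delta$.*

(ii) *Let $r\in\mathscr R_{m,n}$, and suppose that either $n=0$ or*
$$\gamma\|f-r\|_Y+(1+\gamma)\delta<E_{m-1,n-1}(f).\tag{20}$$
*Then $r$ has no pole on $[-1,1]$, and $\|f-r\|\le\gamma\|f-r\|_Y+(1+\gamma)\delta$.*

*Proof.* Choose $f_0\in\mathscr F$ with $\|f-f_0\|=\delta$. The minimax errors of $f$ and $f_0$ differ by at most $\delta$. Given $r$ with no pole in $Y$ and $\|f-r\|_Y<\infty$, apply Theorem 6 to $f_0$ and $r$, and let $\Delta$ decrease to $\|f-r\|_Y+\delta$. Since $E_{m,n}(f_0)\le E_{m-\nu,n-\nu}(f_0)$, taking the infimum over $r$ gives (i).

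Under (20) we eventually have $\gamma\Delta<E_{m-1,n-1}(f_0)$, which forces $\nu=0$. If $n=0$, then $\nu=0$ automatically. In both cases there are no exceptional arcs, and (ii) follows. ∎

Condition (20) can be checked using discrete errors alone, together with a bound for $\delta$, because $E_{m-1,n-1}(f;Y)\le E_{m-1,n-1}(f)$. The function $r$ need not be best on $Y$, and it may come from any algorithm.

When $f$ is a polynomial of degree at most $N$, we take all points of $Z$ at $\infty$, so that $\delta=0$. If $m-n>N$, then (i) is trivial and (20) cannot hold. This gives the statements in the abstract for all $m\ge n$.

Taking $Y=[-1,1]$ in Theorem 6 also gives a Bernstein inequality that does not involve the poles of $r$. Let $f$ be a polynomial of degree at most $N$, let $m\ge n\ge1$, and suppose that $r\in\mathscr R_{m,n}$ satisfies $(1+\eta)\|f-r\|\le E_{m-1,n-1}(f)$ with $0<\eta\le1$. The choice $\varepsilon=\min(\varepsilon_0,\eta/(2C_0))$ yields
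$$\sqrt{1-t^2}\,\Bigl|\frac{d}{dt}(f-r)\Bigr|\le C\eta^{-3}N\|f-r\|.$$

When (20) fails, the discrete errors indicate how far to lower the degree.

**Theorem 8.** *Let $\varepsilon$, $m$, $n$, $Z$, and $Y$ be as in Theorem 6, and let $f\in\mathscr F$. For $0\le k\le n$, let $\Delta_k$ be the minimax error of type $(m-k,n-k)$ on $Y$, with or without the requirement $Q>0$ on $Y$. Let $k$ be the least index such that $k=n$ or $\Delta_{k+1}>\gamma^2\Delta_k$. Then every $r\in\mathscr R_{m-k,n-k}$ with $\|f-r\|_Y\le\gamma\Delta_k$ has no pole on $[-1,1]$ and satisfies*
$$\|f-r\|\le\gamma^{2k+2}E_{m,n}(f).$$

*Proof.* If $k<n$, then $\gamma\|f-r\|_Y<\Delta_{k+1}\le E_{m-k-1,n-k-1}(f)$. Thus in either case Theorem 7(ii) gives $\|f-r\|\le\gamma^2\Delta_k$. By the choice of $k$, we have $\Delta_k\le\gamma^{2k}\Delta_0\le\gamma^{2k}E_{m,n}(f)$. ∎

Taking $\varepsilon$ to be a small multiple of $\eta/(n+1)$, where $0<\eta\le1$, makes the factor in Theorem 8 at most $1+\eta$. For polynomial $f$, approximate solutions of discrete problems on one set of $O(N(n+1)^4/\eta^4)$ points therefore yield a nearly best approximation on the interval, even in degenerate cases.

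## 4. Examples and Conclusions

First consider $f(t)=|t|$. Newman [15] proved, for $n,N\ge5$, that $E_{n,n}(f)\ge\frac12e^{-9\sqrt n}$ and that $\|f-f_0\|\le3e^{-\sqrt N}$, where
$$f_0(t)=t\,\frac{U(t)-U(-t)}{U(t)+U(-t)},\qquad U(t)=\prod_{j=0}^{N-1}\bigl(t+e^{-j/\sqrt N}\bigr).$$
Take $N=100n$, and let $Z$ be the list of poles of $f_0$. At a pole, $U(t)=-U(-t)$. Comparing moduli shows that $t$ is purely imaginary, and comparing arguments shows that $|t|\ge e^{-\sqrt N}/N$. The $b_k$ are therefore purely imaginary, and the last integral in (1) is $O(\sqrt N)$. Theorem 7 gives a mesh of $O(n/\varepsilon^4)$ points on which
$$E_{n,n}(f;Y)\ge\bigl(1-C\varepsilon-Ce^{-\sqrt n}\bigr)E_{n,n}(f).$$

The next three examples show the limits of the theorems.

*The order $N$ is optimal.* If $Y$ has at most $N$ points and $m<N$, a polynomial $f$ of exact degree $N$ that vanishes on $Y$ has $E_{m,n}(f;Y)=0<E_{m,n}(f)$.

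*Exceptional arcs must be allowed.* Let $f(t)=2t^2-1$, so that $E_{1,1}(f)=E_{0,0}(f)=1$. Let $Y=\{\cos kh:0\le k\le M\}$, with $h=\pi/M$ small. Let $t_0$ be the midpoint of a closed gap of $Y$ containing $1/2$, and put
$$r(t)=\frac{h}{100}\cdot\frac{t+1/2}{t-t_0}.$$
Then $|r|\le0.06$ on $Y$. Where $|f|>0.9$, the function $r$ has the sign of $f$ and modulus at least $h/400$. Hence $\|f-r\|_Y\le1-h/400$. A pole on the interval thus lowers the discrete error by an amount of first order in the spacing.

*The assumption $m\ge n$ cannot simply be dropped.* For $f(t)=t$ we have $E_{0,n}(f)=1$ for every $n$. If $Y$ is finite and $0\notin Y$, then interpolation of $1/t$ by the denominator gives $E_{0,n}(f;Y)=0$ for $n\ge|Y|-1$.

For polynomial $f$, the worst relative loss on a $\theta$-mesh therefore lies between constant multiples of $\theta$ and $\theta^{1/4}$. We have not determined the correct exponent or computed the absolute constants. The weights, restricted ranges, and functions of several variables allowed in [13] are not treated here.
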